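# Averaging over Shared Atoms: Lower Bounds for Recovering Interatomic Potentials in a Random Periodic Cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interatomic potentials are fitted to total energies and forces, each of which is a sum over many clusters of atoms. Torabi, Ho, Ortner and Qiu modelled these clusters as independent and gave evidence that the amount of data needed does not grow with their number. We show that this conclusion does not extend to clusters that share atoms. We consider $n$ independent uniform atoms in a fixed three-dimensional periodic cell, one correlation order $\nu$, noise-free data, and a fixed, sufficiently rich approximation space. For large $n$, quasi-optimal recovery in $L^2$ from energies requires order $n^{\nu-1}$ configurations, whatever the estimator, and this many suffice. Quasi-optimal recovery in $H^1$ from energies and all forces is possible with $O(\log n)$ configurations for $\nu\le2$, but requires order $n^{3(\nu-2)/5}$ for $\nu\ge3$. The last bound is sharp up to a factor $\log n$ for $\nu=3,4,5$.

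## 1. Introduction

A linear machine learning interatomic potential (MLIP) assembles the energy of a configuration $\mathbf R=(x_1,\dots,x_n)$ from small groups of atoms. For a single correlation order $\nu$,

$$
E_V(\mathbf R)=\sum_{S\subset\{1,\dots,n\},\ |S|=\nu+1}V(x_S),
$$

where $V$ vanishes unless the atoms in $S$ lie within a cutoff of one another. Training data contain values of $E_V$ and of its gradient, but no values of $V$.

Torabi, Ho, Ortner and Qiu [1] call the estimation of $V$ *recovery from averages*. They ask whether it takes more data when each observation sums more clusters. For $K$ independent clusters per observation, they prove that least squares is quasi-optimal in $L^2$ from energies, and in a Sobolev norm once forces are added. Their sufficient sample size is linear in $K$, but a heuristic argument and their experiments indicate that the true one does not grow with $K$. They leave open the case in which the atoms are sampled, for instance from a Poisson process, and the clusters are formed from them.

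We treat that case for $n$ independent uniform atoms in a fixed periodic cell, where $K\asymp n^{\nu+1}$. For a fixed approximation space that is rich enough in the sense of Definition 2.3, the least number of configurations needed by any quasi-optimal estimator is $n^{\gamma}$, up to constants and at most one factor $\log n$. The exponents $\gamma$ are as follows.

| Body order $\nu+1$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Energies, error in $L^2$ | 0 | 1 | 2 | 3 | 4 |
| Energies and forces, error in $H^1$ | 0 | 0 | 3/5 | 6/5 | 9/5 |

Forces therefore remove the polynomial price of averaging for three-body potentials, but not for four-body potentials. At body orders five and six, the exponent in the second row is attained without using forces at all.

The cause is that a nearby group of $j$ atoms lies in about $n^{\nu+1-j}$ clusters. The part of the model error that depends only on that group is added coherently, and it hides the rest of $V$. A rapidly oscillating pair term hides the signal in the energies when errors are measured in $L^2$, and in the forces when they are measured in $H^1$. In the second case the energies must be hidden separately. We do this with a term that depends on the three sides of a triangle, which produces the exponent $3/5$.

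**Related work.** The closest work is [1], which builds on the least-squares theory of [2, 3]. It proves sufficient sample sizes for independent clusters. Minimax rates for pair interactions from noisy forces are studied in [4, 5], where the rates are in the number of samples at a fixed number of particles. Ananth and Yue [6] show that small energy and force errors need not give accurate sampling, which is a different obstruction. We know of no earlier lower bound, valid for all estimators, on how the cost of recovering a many-body potential from exact energies and forces grows with the number of atoms.

Several of our tools are classical.

- The population geometry is Hoeffding's decomposition [7].
- Lower bounds through random inputs, and upper bounds through approximation followed by Monte Carlo, go back to Bakhvalov (see [8]). Our exponent balances his mean-square rate $N^{-5/3}$ for integrating $H^1$ functions of three variables against the amplification $n^{\nu-2}$.
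- Our iteration on residuals is a form of Krieg's method [9].
- Lemma A.2 is a crude version of the moment inequalities in [10].
- Quantitative rigidity of random geometric graphs appears in [11].

We prove the versions that we need.

**Scope and limitations.** The cell and the cutoff are fixed, so $n$ is proportional to the number of neighbours of an atom. We do not treat growing cells at fixed density, or Gibbs distributions. The lower bounds are worst-case over potentials, with the model error measured in the same norm as the recovery error. They do not address targets with a priori bounds on higher derivatives. With forces, the matching upper bound is proved only for $\nu\le5$. Nothing here contradicts the theorems of [1], whose independence assumption fails in our model.

**Outline.** Section 2 formulates the problem. Section 3 computes the population geometry, states the two theorems and proves them from four propositions. The appendices contain two moment inequalities and the proofs of the propositions.

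## 2. Background and Problem Formulation

### 2.1. Many-body potentials in a periodic cell

Let $\mathbb T=\mathbb R^3/\mathbb Z^3$, fix $r_{\rm cut}\in(0,1/4]$ and $\nu\ge1$, and write $b=\nu+1$. A group of atoms of diameter less than $1/3$ lifts to $\mathbb R^3$, uniquely up to translation.

A *potential* is a function $V\in L^2(\mathbb T^b)$ that vanishes unless all pairwise distances are below $r_{\rm cut}$, and is invariant under permutations and under the Euclidean group $E(3)$ acting on the lift. We write $\|\cdot\|_0$ and $\|\cdot\|_1$ for the $L^2$ and $H^1$ norms on powers of $\mathbb T$, and $\operatorname{dist}_s$ for the corresponding distances. Throughout, $U_M$ is an $M$-dimensional space of $C^2$ potentials that does not depend on $n$.

### 2.2. Statistical model

**Assumption 2.1 (Configuration-level sampling).** The configurations $\mathbf R_1,\dots,\mathbf R_N$ are independent. Each consists of $n$ independent uniform points of $\mathbb T$.

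This is a Poisson process conditioned on its number of points. The expected number of clusters is $K\asymp n^b$. All clusters have the same law $\rho$, which is uniform within the cutoff and invariant under inversion and change of origin. Up to constants, our norms are the $L^2(\rho)$ and $H^1(\rho)$ norms used in [1].

### 2.3. Quasi-optimal recovery

Fix $A\ge2$ and $0<\epsilon\le1/32$. An *estimator* $\widehat V$ is any measurable function of the configurations and their labels. It need not be linear or take values in $U_M$. We ask that

$$
\mathbb E\|V-\widehat V\|_s^2\le A\operatorname{dist}_s(V,U_M)^2+\epsilon\|V\|_s^2
\quad\text{for all potentials }V\in H^s. \tag{2.1}
$$

This is the form of guarantee proved in [1, Section 3.3]. The norms there also carry an extra weight on the mean.

**Definition 2.2 (Sample complexity).** $N_{\rm E}$ is the least $N\ge1$ for which some estimator satisfies (2.1) with $s=0$, given the energies $E_V(\mathbf R_\alpha)$. $N_{\rm EF}$ is the least $N\ge1$ for which some estimator satisfies (2.1) with $s=1$, given the energies and all the forces $-\nabla E_V(\mathbf R_\alpha)$.

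A lower bound needs a condition on $U_M$, since $\widehat V=0$ satisfies (2.1) when $U_M=\{0\}$. Call a smooth potential *pure* if its integral over any one atom vanishes.

**Definition 2.3 (Rich spaces).** $U_M$ *resolves $m$ pure potentials in $H^s$* if there are $H^s$-orthonormal pure potentials $u_1,\dots,u_m$ with $\operatorname{dist}_s(u_\mu,U_M)^2\le1/(32A)$ for every $\mu$.

If $w$ is a smooth potential, then $\Delta_1\cdots\Delta_bw$ is pure, where $\Delta_i$ is the Laplacian in $x_i$. This map is injective: a function that is harmonic in $x_i$ does not depend on $x_i$, so the cutoff forces it to vanish. Hence pure potentials form an infinite-dimensional space. Any increasing sequence of spaces that approximates all smooth potentials in $H^s$ eventually resolves any given number of them. A space consisting of pure potentials has $m=M$.

Constants $c,C>0$ depend only on $\nu$, $r_{\rm cut}$ and $A$, unless a subscript indicates otherwise. We always assume $n\ge n_0$, where $n_0$ may also depend on $U_M$.

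## 3. Theoretical results

### 3.1. Population geometry

Let $\mathsf E_i$ denote integration over $x_i$. A function is *canonical* if $\mathsf E_i$ annihilates it for each of its variables. The orthogonal projection onto canonical functions is $\pi=\prod_i(\mathrm{Id}-\mathsf E_i)$. For symmetric $V$ on $\mathbb T^b$, and symmetric canonical $\varphi$ on $\mathbb T^j$, put

$$
V^{(j)}=\mathsf E_{j+1}\cdots\mathsf E_bV,\qquad V_j=\pi V^{(j)},\qquad
I_j(\varphi)=\binom nj^{-1/2}\sum_{|S|=j}\varphi(x_S).
$$

Canonical functions of different sets of atoms are orthogonal. Thus the $I_j$ are isometries with mutually orthogonal ranges. A function of $\mathbf R$ has *degree at most $b$* if it is a sum of square-integrable functions of at most $b$ atoms each. We normalize the observations as

$$
\mathcal O_{\rm E}(V)=\binom nb^{-1/2}E_V,\qquad \mathcal O_{\rm F}(V)=n^{3/2-b}\,\nabla E_V .
$$

The second takes values in $\mathcal F=\{F\in(\mathbb R^3)^n:\sum_iF_i=0\}$.

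**Lemma 3.1 (Geometry of the observations).** *Every potential satisfies $V_1=0$, $\|V\|_0^2=\sum_j\binom bj\|V_j\|_0^2$, and*

$$
\mathcal O_{\rm E}(V)=\sum_{j=0}^b\kappa_jI_j(V_j),\qquad \kappa_j^2=\binom bj\binom{n-j}{b-j}\asymp n^{b-j}. \tag{3.1}
$$

*If $V\in H^1$, then*

$$
\nabla_iE_V=\sum_{j=2}^b\binom{n-j}{b-j}\sum_{S\ni i,\ |S|=j}\nabla_iV_j(x_S), \tag{3.2}
$$

*and the $j$th term has mean square at most $Cn^{2b-j-1}\|V\|_1^2$.*

*Proof.* Expanding $\prod_i(\mathsf E_i+(\mathrm{Id}-\mathsf E_i))$ gives the orthogonal decomposition $V=\sum_{S\subset\{1,\dots,b\}}V_{|S|}(x_S)$. By translation invariance $V^{(1)}$ is constant, so $V_1=0$. Each set of $j$ atoms lies in $\binom{n-j}{b-j}$ sets of $b$ atoms, and $\binom nj\binom{n-j}{b-j}=\binom nb\binom bj$. This gives (3.1) and (3.2). The inner sum in (3.2) has $\binom{n-1}{j-1}$ orthogonal terms, and $\|V_j\|_1\le\|V\|_1$. ∎

Since $\kappa_j^2\ge\binom bj$, the potential remains identifiable in the population limit. However, a pure potential has only the component $V_b$, which receives the smallest weight, $\kappa_b=1$.

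### 3.2. Finite-sample recovery

**Theorem 3.2 (Energy observations).** *Let Assumption 2.1 hold, with $\nu\ge1$ and $n\ge n_0$. If $U_M$ resolves $m\ge1$ pure potentials in $L^2$, then*

$$
c\,m\,n^{\nu-1}\le N_{\rm E}\le C\,M\,n^{\nu-1}\log(1/\epsilon).
$$

*The upper bound holds for every $U_M$.*

**Theorem 3.3 (Energy and force observations).** *Let Assumption 2.1 hold, with $n\ge n_0$, and put $\gamma=\frac35\max\{\nu-2,0\}$.*

*(i) If $\nu\ge3$ and $U_M$ resolves one pure potential in $H^1$, then $N_{\rm EF}\ge c\,n^\gamma$.*

*(ii) If $\nu\le5$, then $N_{\rm EF}\le C_{U_M}\,n^\gamma\log n\,\log(1/\epsilon)$ for every $U_M$. For $\nu\in\{4,5\}$ the estimator uses only energies.*

In terms of the number of clusters, the price of averaging is $K^{(\nu-1)/(\nu+1)}$ for energies. For four-body potentials with forces it is $K^{3/20}$, up to a logarithm.

### 3.3. Lower bounds

We hide the pure potentials behind a random potential of bounded norm, called a *mask*. The data of a potential form a vector in $\mathbb R^N$ if $s=0$, and in $\mathbb R^N\times\mathcal F^N$ if $s=1$.

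**Lemma 3.4 (Masking).** *Let $u_1,\dots,u_m$ be as in Definition 2.3, with data vectors $y_\mu$. Let $g^{(T)}$, $T\in\mathbb N$, be finite linear combinations of smooth potentials with centred jointly Gaussian coefficients, such that $\mathbb E\|g^{(T)}\|_s^2\le B$. Suppose that, for almost all configurations, the covariance $\Sigma_T$ of the data of $g^{(T)}$ converges to a limit $\Sigma$. Suppose also that for each $\mu$, with probability at least $1/2$, $\Sigma$ is invertible and*

$$
y_\mu^\top\Sigma^{-1}y_\mu\le \frac{m}{64AB}.
$$

*Then no estimator based on $N$ or fewer configurations satisfies (2.1).*

*Proof.* An estimator may ignore data, so it suffices to consider exactly $N$ configurations. Let $\tau^2=64AB$ and $V=\sum_\mu\theta_\mu u_\mu+g^{(T)}$, with independent $\theta_\mu\sim\mathcal N(0,\tau^2/m)$. Put $\widehat\theta_\mu=\langle\widehat V,u_\mu\rangle_s$. Bessel's inequality and the average of (2.1) over $V$ give

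$$
\mathbb E|\theta-\widehat\theta|^2\le2\mathbb E\|V-\widehat V\|_s^2+2B
\le2A\Big(\frac{\tau^2}{32A}+B\Big)+2\epsilon(\tau^2+B)+2B\le\frac{3\tau^2}{16}.
$$

Now condition on the configurations, the labels and all coefficients other than $\theta_\mu$. When $\Sigma_T$ is invertible, $\theta_\mu$ has conditional variance $(m/\tau^2+y_\mu^\top\Sigma_T^{-1}y_\mu)^{-1}$. By Fatou's lemma,

$$
\liminf_{T\to\infty}\mathbb E|\theta-\widehat\theta|^2\ge m\cdot\frac12\cdot\frac{\tau^2}{2m}=\frac{\tau^2}4,
$$

a contradiction. ∎

#### 3.3.1. The pair mask

Fix $a\le r_{\rm cut}/(20b)$ with $1/a\in\mathbb N$. Let $\chi\ge0$ be a smooth potential that equals $1$ when all distances lie in $[a/4,r_{\rm cut}/2]$ and vanishes when some distance is below $a/8$. For a pair $e$ of atoms, let $r_e$ be their distance and put $\chi_e=\sum_{S\supset e,\,|S|=b}\chi(x_S)$. With independent standard normal coefficients, define

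$$
f^{(T)}=\chi\sum_{1\le i<l\le b}\zeta(r_{il}),\qquad
\zeta(r)=T^{-1/2}\sum_{\omega=T+1}^{2T}\omega^{-s}(\xi_\omega\cos\omega r+\xi'_\omega\sin\omega r).
$$

Then $\mathbb E\|f^{(T)}\|_s^2\le C$ and $E_{f^{(T)}}=\sum_e\chi_e\zeta(r_e)$.

The $s$th derivative of $\zeta$ has covariance $T^{-1}\sum_\omega\cos\omega(r-r')$. This equals $1$ for $r=r'$ and tends to $0$ for $0<|r-r'|<2\pi$. If $s=1$, then $\zeta$ itself has variance at most $T^{-2}$. Almost surely all distances in the training set are distinct. As $T\to\infty$, the data of different configurations therefore become uncorrelated, with the following limits.

- If $s=0$, the energy has variance $\sum_e\chi_e^2$.
- If $s=1$, the energy has variance zero, and the forces have covariance $\Sigma_{\rm F}=\sum_e\chi_e^2\,\nabla r_e\nabla r_e^\top$.

**Proposition 3.5 (Strength of the pair mask).** *With probability at least $1-Ce^{-cn}$, a configuration satisfies $\sum_e\chi_e^2\ge cn^{2b-2}$ and $\Sigma_{\rm F}\succeq cn^{2b-3}\,\mathrm{Id}$ on $\mathcal F$.*

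The proof is given in Appendix B.1.

*Proof of the lower bound in Theorem 3.2.* Take $N=\lfloor c_0mn^{b-2}\rfloor$. If $N=0$ there is nothing to prove. With probability $1-o(1)$, all $N$ configurations satisfy Proposition 3.5. The limiting covariance of the observations $\mathcal O_{\rm E}(f^{(T)})$ is then at least $cn^{b-2}\mathrm{Id}$.

By (3.1), $\mathbb E|y_\mu|^2=N$. By Markov's inequality, $y_\mu^\top\Sigma^{-1}y_\mu\le Cc_0m$ with probability at least $1/2$. For small $c_0$, Lemma 3.4 applies. ∎

#### 3.3.2. The three-body mask

For $s=1$ the pair mask leaves the energies exposed. We need a second mask that hides the energies, and whose own forces are hidden by the first.

**Proposition 3.6 (Three-body mask).** *Let $b\ge4$. For every sufficiently small $\ell>0$ there is a vector $\mathbf g=(g_1,\dots,g_L)$ of smooth potentials, with $L\asymp\ell^{-3}$ and $\sum_k\|g_k\|_1^2\le C$, such that the following holds. Put*

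$$
\psi=\mathcal O_{\rm E}(\mathbf g)\in\mathbb R^L,\qquad J\xi=\mathcal O_{\rm F}(\xi\cdot\mathbf g),\qquad\sigma^2=n^{b-3}\ell^2 .
$$

*(a) For $\xi\in\mathbb R^L$, $\ \mathbb E(\psi\cdot\xi)^2\le C\sigma^2\ell^3|\xi|^2$ and $\mathbb E|J\xi|^2\le C\ell^3|\xi|^2$.*

*(b) For $f$ of degree at most $b$, $\ \mathbb E[\|J\|_{\rm HS}^2f^2]\le C\,\mathbb Ef^2$.*

*(c) There is a constant $c_*>0$ such that, for every orthogonal projection $P$ of rank at least $L/2$ and every even $p$,*

$$
\mathbb P\big(|P\psi|^2<c_*\sigma^2\big)\le C_p(\ell^{1/2}+n^{-1/6})^p .
$$

The proof is given in Appendix B.2.

*Proof of Theorem 3.3(i).* Take $N=\lfloor c_0n^{3(b-3)/5}\rfloor$ and $\ell=c_1N^{-1/3}$. We will fix $c_1\le1$ first and $c_0$ afterwards. Use the mask $f^{(T)}+\xi\cdot\mathbf g$, where $\xi$ is an independent standard normal vector. Its mean-square $H^1$ norm is at most $C$.

Let $u$ be the resolved pure potential. Write $z_\alpha,F_\alpha,\psi_\alpha,J_\alpha$ for the values of $\mathcal O_{\rm E}(u),\mathcal O_{\rm F}(u),\psi,J$ at $\mathbf R_\alpha$. Lemma 3.1 gives

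$$
\mathbb Ez_\alpha^2\le1,\qquad\mathbb E|F_\alpha|^2\le Cn^{3-b}\le C\sigma^{-2}.
$$

*Step 1: an interpolation problem.* Put $\mathcal C_0=0$ and

$$
\mathcal C_\alpha=\min\Big\{|\xi|^2+\sum_{\beta\le\alpha}|F_\beta-J_\beta\xi|^2:\ \psi_\beta\cdot\xi=z_\beta\text{ for all }\beta\le\alpha\Big\}.
$$

Denote the minimizer by $\xi_\alpha$, with $\xi_0=0$. For any surjective matrix $H$,

$$
y^\top(HH^\top)^{-1}y=\min\{|\eta|^2:H\eta=y\}.
$$

Suppose that the $\psi_\alpha$ are linearly independent and that all configurations satisfy Proposition 3.5. Then the limiting covariance $\Sigma$ is invertible, and the identity above shows that the data $y$ of $u$ satisfy

$$
y^\top\Sigma^{-1}y\le C\,\mathcal C_N. \tag{3.3}
$$

*Step 2: many directions remain free.* Consider the span of the eigenvectors of $\sum_{\beta\le\alpha}J_\beta^\top J_\beta$ with eigenvalue at most $1$. Let $P_\alpha$ project onto the vectors in this span that are orthogonal to $\psi_1,\dots,\psi_\alpha$. Then

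$$
\operatorname{rank}P_\alpha\ge L-N-\sum_{\beta\le N}\|J_\beta\|_{\rm HS}^2 .
$$

By (b) with $f=1$, the right side is at least $L-CN$ with probability at least $0.9$. Fix $c_1$ so small that $L-CN\ge L/2$.

Let $\Omega_\alpha$ be the event that $|P_{\beta-1}\psi_\beta|^2\ge c_*\sigma^2$ for all $\beta\le\alpha$. The projection $P_{\beta-1}$ is independent of $\mathbf R_\beta$. Since $N$ and $1/\ell$ grow like positive powers of $n$, part (c) with large $p$ and a union bound give $\mathbb P(\Omega_N)\ge0.9-o(1)$. On $\Omega_\alpha$ the vectors $\psi_1,\dots,\psi_\alpha$ are linearly independent.

*Step 3: the cost of one more configuration.* On $\Omega_\alpha$, put

$$
e=z_\alpha-\psi_\alpha\cdot\xi_{\alpha-1},\qquad
\delta=e\,\frac{P_{\alpha-1}\psi_\alpha}{|P_{\alpha-1}\psi_\alpha|^2}.
$$

Then $\xi_{\alpha-1}+\delta$ satisfies all $\alpha$ constraints, and $|\delta|^2\le Ce^2/\sigma^2$.

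The direction $\delta$ preserves the earlier constraints, so the earlier objective has zero derivative along it at $\xi_{\alpha-1}$. That objective therefore increases by $|\delta|^2+\sum_{\beta<\alpha}|J_\beta\delta|^2\le2|\delta|^2$. Hence

$$
\mathcal C_\alpha\le\mathcal C_{\alpha-1}+C\sigma^{-2}(1+\|J_\alpha\|_{\rm HS}^2)e^2+2|F_\alpha-J_\alpha\xi_{\alpha-1}|^2 .
$$

Given the earlier configurations, $e$ has degree at most $b$ in $\mathbf R_\alpha$, and $|\xi_{\alpha-1}|^2\le\mathcal C_{\alpha-1}$. By (a), the conditional mean of $e^2$ is at most $2+C\sigma^2\ell^3\mathcal C_{\alpha-1}$. That of the last term is at most $C\sigma^{-2}+C\ell^3\mathcal C_{\alpha-1}$. Using (b), we find that $t_\alpha=\mathbb E[\mathcal C_\alpha\mathbf 1_{\Omega_\alpha}]$ satisfies

$$
t_\alpha\le(1+C\ell^3)t_{\alpha-1}+C\sigma^{-2}.
$$

Since $N\ell^3\le1$,

$$
t_N\le CN\sigma^{-2}\le CN^{5/3}n^{3-b}\le Cc_0^{5/3}.
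$$

Markov's inequality, Proposition 3.5 and (3.3) now give $y^\top\Sigma^{-1}y\le Cc_0^{5/3}$ with probability at least $1/2$. For small $c_0$, Lemma 3.4 applies. ∎

### 3.4. Upper bounds

The estimators first learn the amplified components and subtract them. They then estimate the coefficients of $V$ by Monte Carlo. Two reductions are used.

**Iteration on residuals.** Let $\Pi$ be an orthogonal projection. Suppose a procedure $\mathcal S$, with values in the range of $\Pi$, satisfies

$$
\mathbb E\|\Pi V-\mathcal S(V)\|^2\le\tfrac12\|V\|^2\quad\text{for every }V. \tag{3.4}
$$

Set $\widehat V_0=0$ and $\widehat V_{t+1}=\widehat V_t+\mathcal S(V-\widehat V_t)$, using fresh configurations each time. The labels of the residual are known by linearity. Then $e_t=\mathbb E\|\Pi V-\widehat V_t\|^2$ satisfies $e_{t+1}\le\frac12(e_t+\|V-\Pi V\|^2)$, so

$$
\mathbb E\|V-\widehat V_t\|^2\le2\|V-\Pi V\|^2+2^{-t}\|V\|^2. \tag{3.5}
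$$

At the cost of a factor $C\log(1/\epsilon)$, it thus suffices to obtain (3.4) for the $H^s$ projection onto $U_M$.

**From energy prediction to coefficients.** Let $\varphi_1,\dots,\varphi_M$ be an $H^s$-orthonormal basis of $U_M$. Put $Y=\mathcal O_{\rm E}(V)$ and

$$
\Psi_k=\sum_j\binom bj\kappa_j^{-1}I_j\big([(1-\Delta)^s\varphi_k]_j\big).
$$

By Lemma 3.1, $\mathbb E[Y\Psi_k]=\langle V,\varphi_k\rangle_s$. By Lemma A.1, $\sum_k\mathbb E[\Psi_k^2f^2]\le\Lambda_U\mathbb Ef^2$ for $f$ of degree at most $b$. Here $\Lambda_U$ does not depend on $n$, and $\Lambda_U\le CM$ if $s=0$ and $n\ge n_0$.

Suppose that earlier configurations provide a function $Y'$ of degree at most $b$ with

$$
\mathbb E\|Y-Y'\|_{L^2(\mathbb T^n)}^2\le\eta\|V\|_s^2. \tag{3.6}
$$

Estimate $\langle V,\varphi_k\rangle_s$ by the known integral $\int Y'\Psi_k$ plus the mean of $(Y-Y')\Psi_k$ over $\lceil2\Lambda_U\eta\rceil$ fresh configurations. These estimates are unbiased, and their mean-square errors sum to at most $\frac12\|V\|_s^2$. This gives (3.4).

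*Proof of the upper bound in Theorem 3.2.* Take for $Y'$ the constant $Y(\mathbf R_1)$. The left side of (3.6) equals $2\operatorname{Var}Y$, which is at most $Cn^{b-2}\|V\|_0^2$ by (3.1). ∎

For $s=1$, we can do better by learning the lower components $V_j$. The next two propositions are proved in Appendix C.

**Proposition 3.7 (Approximation of the components).** *Let $j\in\{2,3,4\}$ with $j\le b$, and put $(D_2,D_3,D_4)=(1,3,6)$. For every sufficiently small $\ell$ there is a space $X_j$ of symmetric, canonical, translation-invariant functions on $\mathbb T^j$ such that*

$$
\dim X_j\le C\ell^{-D_j},\qquad\|f\|_\infty^2\le C\ell^{3-3j}\|f\|_0^2,\qquad\operatorname{dist}_0(V_j,X_j)\le C\ell\|V\|_1
$$

*for all $f\in X_j$ and all potentials $V\in H^1$.*

**Proposition 3.8 (The pair component from forces).** *Let $C\le N_0\le n$. From the forces of $CN_0\log n$ configurations one can compute a symmetric canonical function $\widehat V_2$ with*

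$$
\mathbb E\|V_2-\widehat V_2\|_0^2\le \frac{C}{nN_0}\|V\|_1^2 .
$$

*Proof of Theorem 3.3(ii).* It suffices to obtain (3.6) with $\eta=Cn^\gamma$ from $Cn^\gamma\log n$ configurations. By (3.1), the components with $b-j\le\gamma$ are already small enough.

If $b\in\{3,4\}$, apply Proposition 3.8 with $N_0=\lceil Cn^\gamma\rceil$ and subtract $\kappa_2I_2(\widehat V_2)$ from $Y$. The remaining pair component has mean square at most $Cn^{b-3-\gamma}\|V\|_1^2\le Cn^\gamma\|V\|_1^2$. This is the only use of forces.

For every other $j\ge2$ with $b-j>\gamma$, take $X_j$ at the scale $\ell_j=n^{-(b-j-\gamma)/2}$. Then $\kappa_j^2\operatorname{dist}_0(V_j,X_j)^2\le Cn^\gamma\|V\|_1^2$. Let $\mathcal U$ be the orthogonal sum of the constants and these spaces $I_j(X_j)$. By Lemma A.1, an orthonormal basis $(\Phi_k)$ of $\mathcal U$ satisfies

$$
\sum_k\mathbb E[\Phi_k^2f^2]\le C\Big(1+\sum_j\Lambda_j\Big)\mathbb Ef^2,\qquad
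\Lambda_j=\max\{\ell_j^{-D_j},\,n^{-2}\ell_j^{3-3j}\},
$$

for $f$ of degree at most $b$. The table lists all the cases that occur.

| $(b,j)$ | (4,3) | (5,2) | (5,3) | (6,2) | (6,3) | (6,4) |
|---|---|---|---|---|---|---|
| $\log_n(1/\ell_j)$ | 1/5 | 9/10 | 2/5 | 11/10 | 3/5 | 1/10 |
| $\log_n\Lambda_j$ | 3/5 | 9/10 | 6/5 | 13/10 | 9/5 | 3/5 |
| $\gamma$ | 3/5 | 6/5 | 6/5 | 9/5 | 9/5 | 9/5 |

In every case $\Lambda_j\le n^\gamma$. Estimating the coefficients $\mathbb E[f\Phi_k]$ by means over $Cn^\gamma$ configurations therefore gives (3.4) for the projection onto $\mathcal U$, in the space of functions of degree at most $b$.

Apply (3.5), with $t=\lceil C\log n\rceil$, to what remains of $Y$. Its mean square is at most $Cn^b\|V\|_1^2$, so the last term of (3.5) is at most $\|V\|_1^2$ in expectation. Adding back the subtracted pair term gives $Y'$ satisfying (3.6) with $\eta=Cn^\gamma$. ∎

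**Remark 3.9 (Predicting the energy remains cheap).** The space $\mathcal O_{\rm E}(U_M)$ lies in $\bigoplus_jI_j(\{W_j:W\in U_M\})$. That sum has an orthonormal basis whose kernels are bounded and independent of $n$. By Lemma A.1 and (3.5), $C_{U_M}\log(1/\epsilon)$ energies suffice to predict the total energy quasi-optimally in mean square, for every $\nu$. The price in Theorems 3.2 and 3.3 is paid for identifying $V$.

## 4. Conclusion and Future Work

For independent uniform atoms in a fixed cell and a sufficiently rich approximation space, averaging has no polynomial price exactly when $\nu=1$ for energy data, and exactly when $\nu\le2$ for energy and force data. Above these orders, no estimator avoids the price. The estimators that attain the $H^1$ exponents resolve the low-order components of the potential on scales that shrink with $n$, although the target space is fixed.

Three questions remain. The first is the exponent with forces for $\nu\ge6$, where masks on four or more atoms may matter. The second is whether the factor $\log n$ is needed. The third is how the exponents change under Gibbs sampling or stronger smoothness assumptions.

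## Appendix A. Moment inequalities

**Lemma A.1.** *Let $j\le b$, and let $\varphi:\mathbb T^j\to\mathbb R^L$ be bounded, symmetric and canonical. For $f$ of degree at most $b$,*

$$
\mathbb E[|I_j(\varphi)|^2f^2]\le C\Lambda\,\mathbb Ef^2,\qquad
\Lambda=\max_{0\le t\le j}n^{-t}\sup_{x_1,\dots,x_t}\mathsf E_{t+1}\cdots\mathsf E_j|\varphi|^2 .
$$

*Moreover, $\Lambda\le\max\{\|\varphi\|_0^2,\,n^{-1}\|\varphi\|_\infty^2\}$. If $\varphi$ is translation invariant, $n^{-1}$ may be replaced by $n^{-2}$.*

*Proof.* Write $f=\sum_{|T|\le b}f_T$, with $f_T$ canonical in $x_T$. Expand each product $\varphi(x_S)f_T$ using $\mathrm{Id}=(\mathrm{Id}-\mathsf E_i)+\mathsf E_i$ for $i\in S\cap T$.

A term is specified by $S$, $T$ and a splitting $S\cap T=S'\sqcup S''$, where the variables in $S'$ are centred and those in $S''$ are integrated out. The term is canonical in the variables of $W=(S\cup T)\setminus S''$. By Cauchy–Schwarz in $x_{S''}$, its squared norm is at most $n^{|S'|}\Lambda\|f_T\|_0^2$.

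Fix $t'=|S'|$ and $t''=|S''|$. Terms with different $W$ are orthogonal. At most $Cn^{t''}$ terms share a given $W$, and at most $Cn^{j-t'-t''}$ share a given $T$. Their sum therefore has squared norm at most $Cn^j\Lambda\sum_T\|f_T\|_0^2$. Sum over $t',t''$ and divide by $\binom nj$.

The first bound on $\Lambda$ is immediate. Under translation invariance, the supremum for $t=1$ equals $\|\varphi\|_0^2$, which gives the second. ∎

**Lemma A.2.** *Let $H$ be bounded and canonical on $\mathbb T^r$, possibly vector-valued, and let $Z=n^{-r/2}\sum H(x_{i_1},\dots,x_{i_r})$, summed over distinct indices. For even $p$, $\|Z\|_{L^p}\le C_{p,r}\|H\|_\infty$. If $H$ is real-valued, then*

$$
\|Z\|_{L^p}\le C_{p,r}\big(\|H\|_0+n^{-1/6}\|H\|_\infty\big).
$$

*Proof.* Expand $\mathbb E|Z|^p$. A term vanishes unless each of its indices occurs in at least two of its $p$ factors. Nonzero terms thus have $rp/2-d$ distinct indices for some $d\ge0$, and there are at most $C_{p,r}n^{rp/2-d}$ such terms. This gives the first bound.

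In such a term, the multiplicities exceed $2$ by a total of $2d$. Indices occurring three or more times therefore meet $k\le6d$ factors, which we bound by $\|H\|_\infty$. Every variable occurs in at most two of the remaining factors. The generalized Hölder inequality [12] bounds the expected absolute value of such a product by the product of the $L^2$ norms. These terms contribute at most

$$
C_{p,r}\,n^{-d}\|H\|_\infty^k\|H\|_0^{p-k}\le C_{p,r}(n^{-1/6}\|H\|_\infty)^k\|H\|_0^{p-k}.
$$

Sum over $d$ and $k$. ∎

## Appendix B. Construction of the masks

### B.1. The pair mask (Proposition 3.5)

*Proof.* Partition $\mathbb T$ into a fixed grid of sufficiently small cubes. By Chernoff's inequality, each cube contains at least $cn$ atoms, except with probability $Ce^{-cn}$. We work on this event.

Call a pair a *bond* if its length lies in $[a/2,3a]$. There are at least $cn^2$ bonds. For a bond $e$ with endpoint $x_i$, choose one atom near each point $x_i+(6at,0,0)$, $t=1,\dots,b-2$. Each choice completes $e$ to a cluster on which $\chi=1$, so $\chi_e\ge cn^{b-2}$. This proves the first claim. The second follows once we show that

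$$
\min_{v_*\in\mathbb R^3}\sum_i|v_i-v_*|^2\le\frac Cn\sum_{\text{bonds }e}(\nabla r_e\cdot v)^2\qquad\text{for all }v\in(\mathbb R^3)^n. \tag{B.1}
$$

Consider first the lattice $a\mathbb Z^3/\mathbb Z^3$, with two points joined when they are vertices of a common lattice cube. Suppose that $\nabla r_e\cdot v=0$ on all these edges. Then $v$ is an infinitesimal rigid motion on each cube, and the motions agree on cubes that share a face. By periodicity, $v$ is a translation. Consequently,

$$
\max_y|v_y-v_0|^2\le C\sum_e(\nabla r_e\cdot v)^2,
$$

where $v_0$ is the value at the origin. By continuity, this persists when each lattice point is moved by at most a small constant $\delta\le a/8$. We call such a perturbed lattice a *frame*. Its edges are bonds.

Any point $x\in\mathbb T$ is bonded to the six frame points near $y\pm2a\mathbf e_k$, $k=1,2,3$, where $y$ is the lattice point nearest to $x$. The directions of these bonds span $\mathbb R^3$ uniformly. For a frame made of atoms and any atom $i$, it follows that

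$$
|v_i-v_0|^2\le C\sum_{\text{frame edges}}(\nabla r_e\cdot v)^2+C\sum_{\text{bonds from }i\text{ to the frame}}(\nabla r_e\cdot v)^2 .
$$

Choose each frame point independently and uniformly among the atoms within $\delta$ of its lattice point. There are at least $cn$ choices each. A given atom then belongs to the frame with probability at most $C/n$, and a given pair with probability at most $C/n^2$. Summing over $i$ and averaging over frames gives (B.1). ∎

### B.2. The three-body mask (Proposition 3.6)

*Proof.* Let $q(x_1,x_2,x_3)\in\mathbb R^3$ list the sides of a triangle in increasing order. Fix a closed cube $\mathcal Q$ of side lengths of nondegenerate scalene triangles with sides below $r_{\rm cut}/4$. On $\mathcal Q$, the law of $q$ has density proportional to $q_1q_2q_3$.

Choose $L\asymp\ell^{-3}$ disjoint balls $B(q^{(k)},\ell)\subset\mathcal Q$. Fix a nonzero smooth function $\beta$ supported in the unit ball, and a smooth radial function $\vartheta$ of integral one supported in $|x|<r_{\rm cut}/4$. Put $w_k=\beta((q-q^{(k)})/\ell)$ and

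$$
g_k=\ell^7\sum_{S\subset\{1,\dots,b\},\ |S|=3}\ \Big(\prod_{i\in S}\Delta_i\Big)\Big[w_k(x_S)\prod_{l\notin S}\vartheta(x_l-\bar x_S)\Big],
$$

where $\bar x_S$ is the centroid. Each $g_k$ is a smooth potential with support of measure at most $C\ell^3$. At any point, at most $\binom b3$ of these supports overlap. Therefore

$$
|\mathbf g|\le C\ell,\qquad|\nabla\mathbf g|\le C,\qquad\|\xi\cdot\mathbf g\|_0^2\le C\ell^5|\xi|^2,\qquad\|\xi\cdot\mathbf g\|_1^2\le C\ell^3|\xi|^2. \tag{B.2}
$$

The term indexed by $S$ has zero integral over each atom in $S$. Hence the components of $g_k$ of order at most two vanish. Its third component is $\ell h_k$, where $h_k=\ell^6\Delta_1\Delta_2\Delta_3w_k$.

Part (a) now follows from Lemma 3.1 and (B.2). For (b), condition on $x_i$ and apply Lemma A.1 to each inner sum in (3.2), as a sum over the other atoms. Since $|\nabla\mathbf g|\le C$ and only $j\ge3$ occurs,

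$$
\mathbb E[|\nabla_iE_{\mathbf g}|^2f^2]\le Cn^{2b-4}\,\mathbb Ef^2 .
$$

Summing over $i$ gives (b).

It remains to prove (c). By the chain rule,

$$
h_k=\big(\mathsf p_{q^{(k)}}(\partial)\beta\big)\big((q-q^{(k)})/\ell\big)+O(\ell),\qquad
\mathsf p_q(\eta)=\prod_{i=1}^3|\nabla_i(\eta\cdot q)|^2,
$$

and both terms are supported where $q\in B(q^{(k)},\ell)$. The polynomial $\mathsf p_q$ is nonzero and depends continuously on $q$. The Fourier transform shows that $\mathsf p_q(\partial)\beta\ne0$. By compactness of $\mathcal Q$, we get $\|h_k\|_0^2\ge c\ell^3$ for small $\ell$.

Let $\mathbf h=(h_k)$ and $Z=|PI_3(\mathbf h)|^2$. The $h_k$ have disjoint supports, so

$$
\mathbb EZ=\sum_kP_{kk}\|h_k\|_0^2\ge c\ell^3\operatorname{rank}P\ge c .
$$

Write $Z=\binom n3^{-1}\sum_{S,S'}G(x_S,x_{S'})$, where $G(x,x')=P\mathbf h(x)\cdot P\mathbf h(x')$ is bounded by $C$. Group the terms by $t=|S\cap S'|$. The kernel has zero integral over each unshared variable. Decompose it into canonical parts in the $t$ shared variables. A part that retains $t'$ of them has order $6-2t+t'$, and contributes $O(n^{-t'/2})$ times a normalized sum as in Lemma A.2. There are three cases.

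- The parts with $t'\ge1$ have $L^p$ norm at most $C_pn^{-1/2}$.
- The part with $t=3$ and $t'=0$ is $\mathbb EZ$.
- The parts with $t<3$ and $t'=0$ have kernels $H_t(y,y')=\int G((x,y),(x,y'))\,dx$, with $x\in\mathbb T^t$.

As an integral operator, $H_t$ has the quadratic form $\phi\mapsto\int|P\int\mathbf h(x,y)\phi(y)\,dy|^2dx$. It is therefore positive semidefinite and dominated by the operator obtained with $P=\mathrm{Id}$. The same comparison holds for the Hilbert–Schmidt norms.

For $P=\mathrm{Id}$, the kernel $G$ vanishes unless both triangles belong to the same ball. One triangle has a vertex that is not in the other. A side at that vertex must then be within $2\ell$ of one of the three sides of the other triangle, which has probability at most $C\ell$. Hence $\|H_t\|_0^2\le C\ell$, and Lemma A.2 gives

$$
\|Z-\mathbb EZ\|_{L^p}\le C_p(\ell^{1/2}+n^{-1/6}).
$$

Finally, $\psi=\ell\kappa_3I_3(\mathbf h)+\sum_{j\ge4}\kappa_jI_j(\mathbf g_j)$, where $\mathbf g_j$ is the vector of components of order $j$ and $\ell\kappa_3\asymp\sigma$. By (B.2) and Lemma A.2, the last sum has $L^p$ norm at most $C_p\sigma n^{-1/2}$. Markov's inequality proves (c). ∎

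## Appendix C. Estimating the lower components

### C.1. Approximation (Proposition 3.7)

*Proof.* Identify groups of $j$ atoms, modulo translation, with centred configurations in $\mathbb R^{3j-3}$. Rotations, reflections and permutations act on this space by isometries. Choose a maximal family of orbits within the cutoff that are at mutual distance at least $\ell$. By QR factorization, every orbit meets a fixed subspace of dimension $D_j$. The family therefore has at most $C\ell^{-D_j}$ members.

Assign each point within distance $\ell$ of the family to its nearest orbit. Let $Y_j$ be the span of the indicators of the resulting cells, and put $X_j=\pi Y_j$.

Each cell contains a ball of radius $\ell/2$, so $\|f\|_\infty^2\le C\ell^{3-3j}\|f\|_0^2$ on $Y_j$. For small $\ell$, these functions vanish unless all distances are below $0.3$. By Cauchy–Schwarz,

$$
\|f-\pi f\|_0^2\le\sum_i\|\mathsf E_if\|_0^2\le4\,|B(0,0.3)|\,\|f\|_0^2\le\tfrac12\|f\|_0^2 .
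$$

Together with $\|\pi f\|_\infty\le2^j\|f\|_\infty$, this transfers the pointwise bound to $X_j$.

Next, choose a maximal $\ell$-separated subset of each orbit in the family. The balls of radius $2\ell$ about these points cover the corresponding cells and have bounded overlap. The function $V^{(j)}$ is invariant, so it has the same mean on all balls belonging to one orbit. Poincaré's inequality on each ball gives $\operatorname{dist}_0(V^{(j)},Y_j)\le C\ell\|V\|_1$. Apply $\pi$. ∎

### C.2. The pair component (Proposition 3.8)

*Proof.* Write $V^{(2)}(x_1,x_2)=v(x_1-x_2)$. The function $v$ is radial and lies in $H_0^1(\mathcal B)$, where $\mathcal B$ is the ball of radius $r_{\rm cut}$. Let $\phi_k\propto\sin(k\pi|x|/r_{\rm cut})/|x|$ be the normalized radial Dirichlet eigenfunctions, with eigenvalues $\lambda_k\asymp k^2$. Put $\Gamma_k=\nabla\phi_k/\lambda_k$, extended by zero. Then

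$$
\int\Gamma_k=0,\qquad\|\Gamma_k\|_\infty\le C,\qquad\sum_k\|\Gamma_k\|_0^2=\sum_k\lambda_k^{-1}\le C .
$$

Let $L\le n$, let $\widehat v\in\operatorname{span}\{\phi_1,\dots,\phi_L\}$ be a current estimate, and put $w=v-\widehat v$. By (3.2), the forces of a fresh configuration determine

$$
G_i=\sum_{l\ne i}\nabla w(x_i-x_l)+R_i .
$$

Here $R_i$ collects the terms with $j\ge3$, divided by $\binom{n-2}{b-2}$, so $\mathbb E|R_i|^2\le C\|V\|_1^2$. Define

$$
Z_k=\frac1{n(n-1)}\sum_{i\ne l}G_i\cdot\Gamma_k(x_i-x_l).
$$

By orthogonality, $\mathbb EZ_k=\langle\nabla w,\Gamma_k\rangle_0=\langle w,\phi_k\rangle_0$. We claim that

$$
\sum_{k\le L}\operatorname{Var}Z_k\le C\|w\|_0^2+\frac Cn\big(\|\nabla w\|_0^2+\|V\|_1^2\big). \tag{C.1}
$$

To prove this, split $Z_k$ into three parts.

*The remainder.* Condition on $x_i$ and apply Lemma A.1 to $\sum_l\Gamma_k(x_i-x_l)$, viewed as a vector indexed by $k\le L$. Here $\Lambda\le C\max\{1,L/n\}\le C$. Minkowski's inequality over $i$ bounds the contribution of the $R_i$ by $C\|V\|_1^2/n$.

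*Equal neighbours.* The terms $\nabla w(x_i-x_l)\cdot\Gamma_k(x_i-x_l)$ are pairwise independent over unordered pairs. They contribute at most $CLn^{-2}\|\nabla w\|_0^2$.

*Distinct neighbours.* The kernel $\nabla w(x_i-x_{l'})\cdot\Gamma_k(x_i-x_l)$ has zero integral over $x_l$ and over $x_{l'}$. Its integral over $x_i$ is $c_k(x_l-x_{l'})$, where $c_k(y)=\int\nabla w(x+y)\cdot\Gamma_k(x)\,dx$. The rest of the kernel is canonical of order three and contributes at most $Cn^{-1}\|\nabla w\|_0^2\sum_k\|\Gamma_k\|_0^2$. The functions $c_k$ contribute at most $C\sum_k\|c_k\|_0^2$. Green's formula gives

$$
c_k(y)=\int_{\mathcal B}w(x+y)\phi_k(x)\,dx+\frac{\partial_r\phi_k(r_{\rm cut})}{\lambda_k}\int_{\partial\mathcal B}w(x+y)\,dS(x).
$$

By Bessel's inequality, the squares of the first terms sum to at most $\|w\|_0^2$ for each $y$. In the second term the coefficient is $O(1/k)$, and the surface integral has $L^2(dy)$ norm at most $C\|w\|_0$. This proves (C.1).

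Start from $\widehat v=0$. At each step, add $\sum_{k\le L}\bar Z_k\phi_k$ to $\widehat v$, where $\bar Z_k$ is the mean of $Z_k$ over $N_0$ fresh configurations. Let $\Pi_L$ project onto the first $L$ eigenfunctions, and let $e_t=\mathbb E\|\Pi_Lv-\widehat v\|_0^2$ after $t$ steps. Then

$$
\mathbb E\|w\|_0^2\le e_t+CL^{-2}\|V\|_1^2,\qquad\mathbb E\|\nabla w\|_0^2\le CL^2e_t+\|V\|_1^2 .
$$

By (C.1),

$$
e_{t+1}\le\frac C{N_0}\Big[\Big(1+\frac{L^2}n\Big)e_t+\Big(\frac1{L^2}+\frac1n\Big)\|V\|_1^2\Big].
$$

Take $L=\lfloor c\sqrt{nN_0}\rfloor$ with $c$ small. Once $N_0$ exceeds a suitable constant, the coefficient of $e_t$ is at most $1/2$. After $C\log n$ steps, $\mathbb E\|v-\widehat v\|_0^2\le C\|V\|_1^2/(nN_0)$. Finally, put $\widehat V_2(x_1,x_2)=\widehat v(x_1-x_2)-\int\widehat v$. ∎
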